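\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\env}{\mathcal{E}}
\newcommand{\MH}{\mathcal{M}_{\mathrm H}}
\newcommand{\MA}{\mathcal{M}_{\mathrm A}}
\newcommand{\Err}{\mathrm{Err}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{When Can a Fact-Checking Tool Backfire? An Exact Comparison of Bounded Information Sources in Social Learning across Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

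\begin{document}
\maketitle

\begin{abstract}
A fact-checking tool that helps each user can make a wrong cascade more likely. We determine when this can happen, and by how much, in a sequential like/dislike model whose agents have private priors and belong to finitely many publicly identified communities. Agents choose from a menu of possibly costly tests with conditionally independent verdicts. Any menu is allowed under which undecided agents check and sufficiently confident agents do not. In each direction, a menu has a \emph{cutoff}, the highest odds at which an agent still checks, and a \emph{reach}, the highest odds a check can produce. We prove that switching to a menu that induces different behavior multiplies the probability of a wrong cascade, in the worst case over articles and audiences, by exactly the larger of the two ratios of old reach to new cutoff, or by one if both are smaller. Moreover, if an error-free manual check and $n$ other tools are each uniquely best at some belief, every ranking of the $2^n$ menus containing the manual check occurs for some article distribution and fixed arrival order. For single tests with distinct error rates, i.i.d.\ arrivals suffice for the worst case. The upper bound also holds for one community. The matching constructions use several communities and highly informative truthful articles.
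\end{abstract}

\section{Introduction}

``Is this true?'' A reader can now put this question to an AI assistant without leaving her feed. The answer is private and sometimes wrong, while her reaction to it is public. Liu and Cao~\cite{LC26} showed that the combination can do harm: for some articles, offering a free, imperfect tool next to costly manual checking lowers the probability that the crowd settles on the truth. Their welfare results require an error-free manual check. They ask how accurate a tool must be, how it should balance its two errors, and which of several channels should be offered. For a platform that cannot foresee its articles or audiences, one question lies behind all three: which changes to its users' sources of information are certain to do no harm?

For a single decision maker, Blackwell's theorem~\cite{Bla53} compares sources. For sequential social learning~\cite{Ban92,BHW92}, the known conditions mostly tell whether wrong cascades occur at all~\cite{SmS00,Ali18} or bound long-run welfare from below~\cite{LoS15,KLLR24}. Less is known about ranking two sources that both allow wrong cascades. Sato and Shimizu~\cite{SaS25} show that, over all decision problems and equilibria, no bounded source dominates an informative one in the limit. For identical agents with binary signals and two actions, they find instead that a Blackwell improvement generically helps; see also~\cite{WPB25}, and~\cite{PaP06} for simulated non-monotonicities. We know of no earlier exact, nondegenerate long-run comparison of general bounded sources.

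In this paper, we give such a comparison. We use the model of~\cite{LC26}, which builds on~\cite{Pap20}, with two extensions. First, agents choose from a general \emph{menu} of costly tests. We require only that undecided agents check and sufficiently confident agents do not, which also covers the bounded private signals of~\cite{SmS00}. Second, the audience consists of finitely many \emph{communities}, each with its own, possibly asymmetric, distribution of priors. An agent's community is public and her prior is private.

Two numbers for each direction of belief turn out to decide the comparison. The \emph{cutoff} is the highest confidence, in odds, with which an agent still begins a check. The \emph{reach} is the highest confidence with which she can end one. A change of menu that affects behavior is safe if and only if both new cutoffs are at least the corresponding old reaches. Informally, the new source must be worth consulting as a second opinion after any outcome of the old one. For example, replacing a free symmetric test that is $80\%$ accurate with one that is $90\%$ accurate can multiply the probability of a wrong cascade by nearly $16/9$. The replacement becomes safe at accuracy $16/17$.

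Our contributions are the following. Theorem~\ref{thm:attain} shows that, for finitely many behaviorally distinct menus, one environment makes their error probabilities nearly inversely proportional to any prescribed numbers between their cutoffs and reaches in one direction. Its arrival order is fixed in advance, unlike the feedback control of~\cite{AHSS25}. Theorem~\ref{thm:factor} deduces the exact worst-case factor by which a change of menu can backfire. This gives worst-case answers to the three questions above, including an accuracy threshold for imperfect manual checking. Theorem~\ref{thm:stationary} shows that i.i.d.\ arrivals suffice for single tests with distinct error rates. With such arrivals, average welfare can cross the manual-only baseline any finite number of times as a tool improves. The upper bound in Theorem~\ref{thm:factor} applies to a single community. All lower bounds use several communities and very informative truthful articles.

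\section{The Model}\label{sec:model}

\subsection{State, News and Audience}

The state of the world is $\theta\in\{0,1\}$. An article is truthful ($v=\T$) with probability $r\in(0,1)$, its \emph{reliability}, and fake ($v=\F$) otherwise. It carries a message $m\in\{0,1\}$. If it is truthful, $m=\theta$ with probability $p\in(\frac12,1)$. If it is fake, $m=1$ with probability $q\in(0,1)$. As in~\cite{LC26}, outcomes are evaluated at the true state $\theta=1$.

Agents $t=1,2,\ldots$ see $(r,m)$ and all earlier actions. Each may fact-check, and then \emph{likes} or \emph{dislikes} the article. She earns $1$ for liking a truthful article or disliking a fake one, and $0$ otherwise, less the cost of checking. Her prior $b_t$ that $\theta=1$ is private and is drawn independently from the distribution of her community.

An \emph{audience} consists of finitely many such distributions, each with a positive density on $[0,1]$, and an arrival rule. It is \emph{scheduled} if the sequence of communities is fixed, and \emph{stationary} if that sequence is i.i.d.\ and independent of the article. Communities are publicly observed and the model is common knowledge. An \emph{environment} $\env$ consists of $(p,q,r)$ and an audience of either kind.

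\subsection{The Individual Decision Problem}

\subsubsection*{Menus}
A \emph{method} $(K,e_1,e_2)\in[0,\infty)\times[0,1]^2$ costs $K$ and returns a private verdict. It rejects a truthful article with probability $e_1$ and accepts a fake one with probability $e_2$. Verdicts are independent given $v$. A \emph{menu} $\M$ is a compact set of methods. An agent either does not check, or picks one method and follows its verdict, so as to maximize her expected payoff. She checks only if this is strictly better. Ties between methods are broken by a Borel function of her belief, which is part of the menu. An experiment with any signal space fits this description: list the error rates of all its decision rules as methods.

\subsubsection*{Cutoffs}
Let $y$ be the agent's log-odds that the article is fake. A method beats disliking without a check if $\ee^y(e_2+K)<1-e_1-K$. It beats liking without a check if $\ee^y(1-e_2-K)>e_1+K$. Both hold for some $y$ exactly when $e_1+e_2+2K<1$, and then they hold at $y=0$. Taking suprema over such methods, define the \emph{cutoffs}
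\begin{equation}
C^+:=\sup\frac{1-e_1-K}{e_2+K},\quad C^-:=\sup\frac{1-e_2-K}{e_1+K}.
\end{equation}

\begin{assumption}\label{asmp}
The menu contains a method with $e_1+e_2+2K<1$, and $C^+$ and $C^-$ are finite.
\end{assumption}

For one method, this is Assumption~1 of~\cite{LC26}. It allows costly error-free checks. An agent checks if and only if $y\in I:=(-\log C^-,\log C^+)$.

\subsubsection*{Reaches}
Let $d_v(y)$ be the probability that she dislikes, given $v$. It is $0$ to the left of $I$ and $1$ to the right, and $d_\F>d_\T$ on $I$. Two menus are \emph{equivalent} if their pairs $(d_\F,d_\T)$ agree almost everywhere. The \emph{reaches} of a menu are
\begin{equation}
\begin{aligned}
R^+&:=\esssup_{y\in I}\ \ee^{y}\,\frac{d_\F(y)}{d_\T(y)},\\
R^-&:=\esssup_{y\in I}\ \ee^{-y}\,\frac{1-d_\T(y)}{1-d_\F(y)}.
\end{aligned}
\end{equation}
They satisfy $1<C^\pm\le R^\pm\le\infty$. For a single method,
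\begin{equation}\label{eq:single}
R^+=C^+\frac{1-e_2}{e_1},\qquad R^-=C^-\frac{1-e_1}{e_2}.
\end{equation}

\subsection{Learning Dynamics}

Let $\alpha_m$ and $\beta_m$ be the probabilities of a fake and of a truthful article with message $m$:
\[
\begin{aligned}
\alpha_1&=(1-r)q, & \beta_1&=rp,\\
\alpha_0&=(1-r)(1-q), & \beta_0&=r(1-p).
\end{aligned}
\]
Fix $m$, and let $\PP_v$ denote probability given $m$ and $v$. Let $\pi_t$ be the probability that $v=\F$ given $\theta=1$, $m$ and the public history up to time $t$. Let $X_t$ be its log-odds, so that $X_0=\log(\alpha_m/\beta_m)$.

Put $g(b):=pb+(1-p)(1-b)$ and $h:=\log\frac p{1-p}$. By Bayes' rule, agent $t+1$ with prior $b$ has $y=X_t-\tau$, where her \emph{threshold} $\tau$ is
\[
\tau=\begin{cases}\log\frac{g(b)}p\in[-h,0],& m=1,\\[2pt] \log\frac{1-g(b)}{1-p}\in[0,h],&m=0.\end{cases}
\]
Write $[\underline\tau,\overline\tau]$ for this range. The map $b\mapsto\tau$ is a diffeomorphism, so choosing a community amounts to choosing a law $G$ with a positive density on $[\underline\tau,\overline\tau]$. At $X_t=x$, a member of that community dislikes with probability
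\[
Q_v(x):=\int d_v(x-\tau)\,G(d\tau).
\]
The public log-odds then become
\begin{equation}\label{eq:update}
X_{t+1}=x+\begin{cases}\log\frac{Q_\F(x)}{Q_\T(x)}&\text{after a dislike},\\[3pt] \log\frac{1-Q_\F(x)}{1-Q_\T(x)}&\text{after a like}.\end{cases}
\end{equation}
They move only within the \emph{learning interval} $(\underline\tau-\log C^-,\ \overline\tau+\log C^+)$.

\begin{lemma}\label{lem:limit}
Suppose Assumption~\ref{asmp} holds. Almost surely (a.s.), $X_t$ has a limit $X_\infty\in[-\infty,\infty]$ outside the learning interval. If $X_0$ lies in the learning interval, then a.s.
\[
\underline\tau-\log R^-\le X_\infty\le\overline\tau+\log R^+.
\]
\end{lemma}

The first claim is the limit cascade argument of~\cite{SmS00}. The second bounds the overshoot into a cascade, a phenomenon studied in~\cite{HeH13,SST21}. The proof is in Appendix~A. We speak of a \emph{dislike cascade} if $X_\infty$ is above the learning interval, and of a \emph{like cascade} if it is below.

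\section{Problem of Welfare Comparison}

\subsection{Welfare Definition}

A cascade is \emph{wrong} if it likes a fake article or dislikes a truthful one. Let $\Err(\env,\M)$ be the probability of a wrong cascade. Following~\cite{LC26}, \emph{welfare} is $W:=1-\Err$. The learning interval contains $0$, so $\Err=\Err_0+\Err_1$, where
\begin{equation}\label{eq:err}
\begin{aligned}
\Err_m&=(\alpha_m+\beta_m)\,\EE\big[\min\{\pi_\infty,1-\pi_\infty\}\mid m\big]\\
&=\alpha_m\,\EE_\F\big[\min\{1,\ee^{-X_\infty}\}\big]\le\min\{\alpha_m,\beta_m\}.
\end{aligned}
\end{equation}
Equivalent menus give the same welfare in every environment.

\subsection{Problem Setup}

Users currently have the menu $\B$. The platform considers moving them to $\A$ by adding a tool, replacing one, or changing a price. We ask:
\begin{center}
\emph{By what factor can the change raise\\ the probability of a wrong cascade?}
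\end{center}

\begin{definition}[backfire factor]
$\Gamma(\A,\B)$ is the infimum of the numbers $\Gamma$ such that $\Err(\env,\A)\le\Gamma\,\Err(\env,\B)$ in every environment $\env$, with $\inf\emptyset=\infty$. The change is \emph{safe} if $\Gamma(\A,\B)\le1$.
\end{definition}

Lemma~\ref{lem:limit} suggests that the worst case has no overshoot under $\A$ and full overshoot under $\B$. The difficulty is that both menus face the same audience, and they may differ very little.

\section{Results and Analysis}

\subsection{The Exact Backfire Factor}

One audience can in fact set the overshoots of any number of menus separately.

\begin{theorem}\label{thm:attain}
Let $\M_1,\ldots,\M_n$ be pairwise inequivalent menus satisfying Assumption~\ref{asmp}. Fix one of the signs $\pm$, finite numbers $Z_i\in[C^\pm(\M_i),R^\pm(\M_i)]$, and $\varepsilon>0$. There are an environment $\env$ with a scheduled audience and a number $\kappa>0$ such that
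\[
\left|\frac{\Err(\env,\M_i)}{\kappa}-\frac1{Z_i}\right|\le\varepsilon\quad\text{for all }i.
\]
\end{theorem}
\begin{proof}[Proof idea]
The public belief serves as a memory. We build a block of agents that raises the log-odds by about $D$ or about $2D$, with probabilities that depend on the menu. Running such blocks at scales that shrink tenfold records a sample of their outcomes in the decimal digits of $X_t$. A long sample identifies the menu with high probability. Since an agent checks only when $X_t$ is near her threshold, later agents can each address one recorded value and leave the others unchanged. They carry it to the final belief prescribed for the menu it identifies. The complete proof is in Appendix~B.
\end{proof}

\begin{theorem}\label{thm:factor}
If $\A$ and $\B$ satisfy Assumption~\ref{asmp} and are inequivalent, then
\begin{equation}\label{eq:factor}
\Gamma(\A,\B)=\max\left\{1,\ \frac{R^+(\B)}{C^+(\A)},\ \frac{R^-(\B)}{C^-(\A)}\right\}.
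\end{equation}
In particular, the change is safe if and only if $C^+(\A)\ge R^+(\B)$ and $C^-(\A)\ge R^-(\B)$.
\end{theorem}
\begin{proof}
For $r$ near $1$, both menus start in a like cascade, so $\Gamma(\A,\B)\ge1$. Apply Theorem~\ref{thm:attain} with target $C^\pm(\A)$ for $\A$ and targets tending to $R^\pm(\B)$ for $\B$. This gives the lower bound.

For the upper bound, let $\Gamma$ be the right side of \eqref{eq:factor}, assumed finite, and fix $m$. If $X_0$ is outside the learning interval of $\B$, then $\Err_m(\B)=\min\{\alpha_m,\beta_m\}\ge\Err_m(\A)$. Otherwise, let $\underline o<1<\overline o$ be the endpoints, in odds, of the learning interval of $\A$. By Lemma~\ref{lem:limit}, the final odds lie outside $(\underline o,\overline o)$ under $\A$ and in $[\underline o/\Gamma,\Gamma\overline o]$ under $\B$.

Let $\psi(\pi)=\psi_1\pi+\psi_0(1-\pi)$ agree with $\min\{\pi,1-\pi\}$ at the odds $\underline o/\Gamma$ and $\Gamma\overline o$. By concavity, $\psi$ lies below that function between these points and above it elsewhere, so $\psi_0,\psi_1\ge0$. Since $\psi_1\underline o+\Gamma\psi_0=\underline o$, the inequality $\Gamma(\psi_1o+\psi_0)\ge o$ holds at $o=\underline o$. It holds at $o=0$ too, hence on $[0,\underline o]$. Thus $\Gamma\psi(\pi)\ge\pi$ at odds up to $\underline o$. Symmetrically, $\Gamma\psi(\pi)\ge1-\pi$ at odds from $\overline o$ on. As $\pi_\infty$ has mean $\pi_0$ under both menus, \eqref{eq:err} gives
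\[
\Err_m(\A)\le\Gamma(\alpha_m+\beta_m)\psi(\pi_0)\le\Gamma\,\Err_m(\B).
\]
Summing over $m$ completes the proof.
\end{proof}

\begin{remark}
When $\Gamma=1$, the chord argument works for every concave function of $\pi_\infty$. Hence a change is safe if and only if, in every environment and for each message, it makes the infinite public history weakly more informative about $v$ in the sense of~\cite{Bla53}.
\end{remark}

\subsection{How Accurate the Automated Method Must Be}

Let $\MH=(K,e_{\mathrm H},e_{\mathrm H})$ be a manual check with $K>0$ and $e_{\mathrm H}+K<\frac12$. Let $\MA=(0,e_1,e_2)$ be a free tool with $e_1,e_2>0$ and $e_1+e_2<1$. Put
\begin{gather*}
C_{\mathrm H}:=\frac{1-e_{\mathrm H}-K}{e_{\mathrm H}+K},\qquad R_{\mathrm H}:=C_{\mathrm H}\frac{1-e_{\mathrm H}}{e_{\mathrm H}},\\
C_{\mathrm A}:=\min\Big\{\frac{1-e_1}{e_2},\ \frac{1-e_2}{e_1}\Big\}.
\end{gather*}

\begin{corollary}\label{cor:accuracy}
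Suppose that, when both methods are offered, $\MA$ is chosen on a set of beliefs of positive measure. Then adding $\MA$ to $\MH$ has backfire factor
\[
\max\big\{1,\ R_{\mathrm H}/\max\{C_{\mathrm H},C_{\mathrm A}\}\big\}.
\]
If $e_1=e_2=e_{\mathrm A}$, the addition is safe if and only if
\begin{equation}\label{eq:threshold}
\frac{e_{\mathrm A}}{1-e_{\mathrm A}}\le\frac{e_{\mathrm H}}{1-e_{\mathrm H}}\cdot\frac{e_{\mathrm H}+K}{1-e_{\mathrm H}-K}.
\end{equation}
\end{corollary}
\begin{proof}
If the error pairs differ, behavior changes wherever $\MA$ is chosen. If they agree, the cutoffs change because $K>0$. So the menus are inequivalent, and \eqref{eq:single} and \eqref{eq:factor} apply.
\end{proof}

With $e_{\mathrm H}=0.05$ and $K=0.3$, agents switch to a symmetric tool once its error is below $35\%$. Offering such a tool is safe only if its error is at most $7/254\approx2.8\%$. Even making the manual test itself free has backfire factor $C_{\mathrm H}=13/7$.

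The corollary also selects an operating point. Along a concave ROC curve, $(1-e_2)/e_1$ is nonincreasing in $e_1$ and $(1-e_1)/e_2$ is nondecreasing. Hence $C_{\mathrm A}$ is largest at $e_1=e_2$. Against a symmetric manual check, no operating point that agents use has a smaller backfire factor than this one.

\subsection{Which Channels to Offer}

\begin{corollary}\label{cor:rank}
\emph{(a)} Let $\M_1,\ldots,\M_n$ be pairwise inequivalent menus satisfying Assumption~\ref{asmp}, with $C^+=C^-=C_i$ and $R^+=R^-=R_i$ for $\M_i$. Some environment has $W(\M_1)<\cdots<W(\M_n)$ if and only if $C_i<R_j$ for all $i<j$.

\emph{(b)} Consider $\MH=(K,0,0)$ and $n$ further methods, each satisfying Assumption~\ref{asmp}. Suppose that, when all are offered, each of the $n+1$ is the uniquely best choice at some belief. Then every strict welfare ranking of the $2^n$ menus containing $\MH$ occurs in some environment.
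\end{corollary}
\begin{proof}
(a) Necessity follows from Theorem~\ref{thm:factor}. Conversely, for small $\gamma>0$, the numbers $Z_j=\max_{i\le j}\{C_i+(j-i)\gamma\}$ increase strictly and lie in $[C_j,R_j]$. Apply Theorem~\ref{thm:attain}.

(b) Each method is chosen on an interval of beliefs in every menu containing it, and no two methods have the same error pair. The menus are therefore pairwise inequivalent, and each has $R^+=\infty$. Theorem~\ref{thm:attain} allows any targets above the largest cutoff.
\end{proof}

Part (b) applies for every $n$. Take $\MH=(\frac14,0,0)$ and tools $(0,\xi^2,(1-\xi)^2)$ for $n$ values of $\xi\in(0,1)\setminus\{\frac12\}$. At belief $\pi$, tool $\xi$ pays $1-\pi(1-\pi)-(\pi-\xi)^2$, and $\MH$ pays the same expression with $\xi=\frac12$. Thus costs and accuracies alone rule out no ranking of these menus.

\subsection{Stationary Audiences and an Improving Tool}

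Theorem~\ref{thm:attain} uses an elaborate schedule, and its $\kappa$ may be very small. For single methods, neither feature is needed.

\begin{theorem}\label{thm:stationary}
Let each of $\M_1,\ldots,\M_n$ consist of one method satisfying Assumption~\ref{asmp}, with pairwise distinct pairs $(e_1,e_2)$. Let $Z_i\in[C^+(\M_i),R^+(\M_i)]$ be finite. There is a sequence of stationary audiences with $n+2$ communities, and of values $p\to1$, along which, for all $i$ and all $q,r\in(0,1)$,
\[
\Err(\env,\M_i)\to\begin{cases}(1-r)q/Z_i,&(1-r)q<rC^+(\M_i),\\ r,&\text{otherwise}.\end{cases}
\]
For these menus, Theorem~\ref{thm:attain} holds for either sign with a stationary audience of $n+2$ communities.
\end{theorem}
\begin{proof}[Proof idea]
A frequent community brings the belief to just below the dislike cascade. A rarer one moves it by a small amount that differs between methods. The remaining $n$ communities, rarer still, each complete the cascade for one method. See Appendix~C.
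\end{proof}

In particular, four communities arriving i.i.d.\ suffice for \eqref{eq:factor} with two such methods. In the example of the Introduction, with $q=r=\frac12$, the better test can raise the error from about $1/64$ to about $1/36$.

Liu and Cao simulate welfare averaged over a uniform reliability, with $q=\frac12$, $\MH=(0.3,0,0)$ and tools $(0,3\xi,\xi)$. For their $p$ and their audience, they find a threshold accuracy above which the tool helps. Stationary audiences need not have such a threshold.

\begin{corollary}
Let $q$, $\MH$, the tools and the law of $r$ be as above. There is a neighborhood of $0.1$ with the following property. For any finitely many values of $\xi$ in it and any prescribed signs, there are a value of $p$ and a stationary audience for which the change in average welfare from adding tool $\xi$ to $\MH$ has the prescribed sign at each value.
\end{corollary}
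\begin{proof}
For $\xi<\frac18$, the tool beats $\MH$ at all beliefs in $[0.3,0.7]$, so the enlarged menu is equivalent to the tool alone. By Theorem~\ref{thm:stationary} and dominated convergence, the average error of a method with target $Z$ tends to
\[
\frac{r_0^2}2+\frac{(1-r_0)^2}{4Z},\qquad r_0:=\frac1{1+2C^+}.
\]
For $\MH$, $Z$ ranges over $[\frac73,\infty)$, and these limits cover $[0.016,0.088]$. For $\xi=0.1$, $Z$ ranges over $[7,21]$, and they cover $[0.013,0.033]$. For nearby $\xi$ they still cover $[0.02,0.03]$. Assign $0.025$ to $\MH$, and $0.02$ or $0.03$ to each tool according to its sign.
\end{proof}

\section{CONCLUSIONS}

For audiences made of publicly identified communities, and menus with finite cutoffs, the worst-case effect of a change in behavior is determined by the new cutoffs and the old reaches. Greater accuracy or a lower price does not by itself make a change safe. When Theorem~\ref{thm:factor} certifies neither of two menus, either can be the better one, and a platform needs information about its articles and audience to choose.

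Two questions remain open. First, with a single community, \eqref{eq:factor} is an upper bound, and we have not determined the exact factor. Second, our proofs use conditionally independent verdicts, whereas users of one AI system may share its errors~\cite{Lu26}.

\section*{APPENDIX}

\subsection*{A. Proof of Lemma~\ref{lem:limit}}

The bounded martingale $\pi_t$ converges a.s. For each community, $Q_\F-Q_\T$ is the convolution of a bounded function with a density, hence continuous. It is positive on the learning interval. Both steps in \eqref{eq:update} have size at least $Q_\F-Q_\T$. There are finitely many communities, so $X_t$ cannot converge to a point of that interval.

Let $x$ lie in the learning interval. For almost every $\tau\le\overline\tau$,
\[
\ee^xd_\F(x-\tau)\le\ee^{\overline\tau}R^+d_\T(x-\tau),
\]
where we may assume $R^+<\infty$. For $x-\tau\in I$, this follows from the definition of $R^+$. Otherwise $d_\F=d_\T$, and it follows from $\ee^x<\ee^{\overline\tau}C^+$. Integrating shows that a dislike leads to at most $\overline\tau+\log R^+$. A like lowers $x$, and the process stops once it leaves the interval. The lower bound is symmetric. \qed

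\subsection*{B. Proof of Theorem~\ref{thm:attain}}

Until the last step we take the sign $+$ and $m=1$, and write $\PP,\EE$ for $\PP_\F,\EE_\F$. For menu $i$, put $c_i:=\log C^+$ and $w_i:=\log(C^+C^-)$, and let $\overline w:=\max_iw_i$. The \emph{position} is $U_t:=X_t-c_i$. At position $u$, an agent checks if $u<\tau<u+w_i$. She dislikes if $\tau\le u$ and likes if $\tau\ge u+w_i$. Since $\overline\tau=0$, positive positions belong to the dislike cascade.

We first allow arbitrary thresholds, including $-\infty$ (always dislikes) and $+\infty$ (always likes). A \emph{profile} is a law on $[-\infty,\infty]$ that has an atom at $-\infty$ and whose restriction to $\mathbb R$ has a density of bounded support. Its \emph{support} means the support of that density. It is \emph{one-sided} if it has no mass at $+\infty$. A \emph{block} is a finite sequence of profiles, one per agent. The update \eqref{eq:update} has three properties:
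\begin{itemize}
\item[(P1)] A profile supported in $[s,s']$ moves no position outside $(s-w_i,s')$.
\item[(P2)] $U_t$ is a.s.\ finite and $\ee^{-U_t}$ is a supermartingale. It is a martingale if the profiles also have atoms at $+\infty$.
\item[(P3)] $Q_\F$ and $Q_\T$ are continuous in the position.
\end{itemize}
For (P2), note that the conditional mean of $\ee^{U_t-U_{t+1}}$ is the $\PP_\T$-probability of the actions that are possible under $\PP_\F$. The atom at $-\infty$ keeps $Q_\T$ positive.

\begin{lemma}[transport]\label{lem:transport}
Let $s<s'$ and $\eta,\varepsilon>0$. In each part below, there are a profile supported in $[s,s']$ and an integer $N$ such that repeating the profile has the stated effect for every menu $i$ and every start $u\le s'$.

\emph{(a)} The profile is one-sided and, for all $t\ge N$,
\[
\PP[|U_t-s'|\le\eta]\ge1-\ee^{s-u}-\varepsilon.
\]

\emph{(b)} With $\phi:=(1-\ee^{s-w_i-u})_+/(1-\ee^{s-w_i-s'})$,
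\[
\PP[|U_N-s'|\le\eta]\ge\phi-\varepsilon,\quad\PP[U_N\le s]\ge1-\phi-\varepsilon.
\]
\end{lemma}
\begin{proof}
Spread mass $\delta$ uniformly on $[s,s']$. Put the rest at $-\infty$ in (a), and split it equally between $\pm\infty$ in (b). Let $\gamma>0$ be small, in particular less than $\eta$ and every $w_i/2$. Choose $\delta$ so that all upward steps, and in (b) all steps, have size at most $\gamma$. Then $U_t\le s'+\gamma$ always. The constants in $O(\gamma)$ below depend only on $s,s',\eta$ and the menus.

Put $a:=s-w_i$, and let $\sigma\ge0$ be the first time outside $[a+\gamma,s'-\gamma]$. On this interval $Q_\F-Q_\T\ge\chi$ for some $\chi>0$. The mean step is the Kullback--Leibler divergence between the two action laws, so it is at least $2\chi^2$ by Pinsker's inequality. Optional stopping gives $\EE\sigma\le(s'-a)/(2\chi^2)$. Choose $N$ with $\PP[\sigma>N]\le\gamma$ for all $i$ and $u$.

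After an exit at the top, the nonnegative supermartingale $\ee^{s'-U_t}-\ee^{-\gamma}$ starts at no more than $2\sinh\gamma$. It exceeds $\ee^\eta-1$ whenever $U_t<s'-\eta$. By the maximal inequality, the position stays within $\eta$ of $s'$ forever with probability $1-O(\gamma)$. An exit at the bottom requires $U_\sigma\le s$, which has probability at most $\ee^{s-u}$ by (P2). Taking $\gamma$ small proves (a).

In (b), a start $u\le a$ is never moved and has $\phi=0$. Otherwise $U_t\ge a-\gamma$ always, and $U_\sigma$ is within $\gamma$ of $a$ or of $s'$. Optional stopping for the bounded martingale $\ee^{a-U_t}$ shows that the exit is at the top with probability $\phi+O(\gamma)$. After an exit at the bottom, the nonnegative martingale $\ee^\gamma-\ee^{a-U_t}$ starts at no more than $2\sinh\gamma$. It exceeds $1-\ee^{-w_i}$ whenever $U_t>s$, so this has probability $O(\gamma)$.
\end{proof}

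Transport brings all menus to the same position. The next lemma shows that they can still be told apart.

\begin{lemma}[no translates]\label{lem:translate}
If $d^i_v(c_i+y)=d^j_v(c_j+y)$ for both $v$ and almost all $y$, then $\M_i$ and $\M_j$ are equivalent.
\end{lemma}
\begin{proof}
An agent's optimal payoff is a convex Lipschitz function of her belief $\pi$, equal to $1$ at $\pi=0$ and $\pi=1$. The slope $d_\F+d_\T-1$ of her chosen option is a subgradient. Hence $d_\F+d_\T$ is nondecreasing in $y$, and its integral against the logistic density $d\pi/dy$ equals $1$ for every menu. The function is not constant, so a nonzero translation changes this integral. Thus $c_i=c_j$.
\end{proof}

\begin{lemma}[gate]\label{lem:gate}
Let $\M_i$ and $\M_j$ be inequivalent. There are $\nu_1,\ldots,\nu_n\in[0,1]$ with $\nu_i\ne\nu_j$ and the following property. For each $\varepsilon>0$ there are $\eta_0,D_0>0$ such that, whenever $0<\eta\le\eta_0$ and $D\ge D_0$, some block supported in $[-D,2D]$ takes every start $|u|\le\eta$, under every menu $k$,
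\begin{itemize}
\item to within $\eta$ of $2D$ with probability at least $\nu_k-\varepsilon$, and
\item to within $\eta$ of $D$ with probability at least $1-\nu_k-\varepsilon$.
\end{itemize}
\end{lemma}
\begin{proof}
The first profile has mass $\frac13$ at each of $\pm\infty$ and mass $\frac13$ uniform on an interval $I_0$. We choose $I_0$ so that, from $U_0=0$, the law of $Y_k:=\ee^{-w_k-U_1}$ under menu $k$ differs for $k=i$ and $k=j$.

If $w_i\ne w_j$, any $I_0$ works, because $\EE Y_k=\ee^{-w_k}$. If $w_i=w_j$, Lemma~\ref{lem:translate} gives an interval $I_0\subset(0,w_i)$ for which the two menus have different pairs $(Q_\F,Q_\T)$ at position $0$. Both have $Q_\F>Q_\T$. The law of $U_1$ determines the pair, since its only positive atom is at $\log(Q_\F/Q_\T)$ and has mass $Q_\F$.

The function $s\mapsto\EE(1-\ee^sY)_+$ determines the law of a positive variable $Y$. So there is an $s$ for which the numbers $\nu_k:=\EE(1-\ee^sY_k)_+$ satisfy $\nu_i\ne\nu_j$.

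After the first agent, run Lemma~\ref{lem:transport}(b) on $[s,2D]$ and then Lemma~\ref{lem:transport}(a) on $[-D,D]$, each with tolerance $\eta$ and error $\varepsilon/4$. By (P3), for small $\eta$ and large $D$, the mean of $\phi$ at $U_1$ is within $\varepsilon/4$ of $\nu_k$ for all $|u|\le\eta$. After the first run, the position is therefore within $\eta$ of $2D$ with probability at least $\nu_k-\varepsilon/2$. It is at most $s$ with probability at least $1-\nu_k-\varepsilon/2$.

The second run leaves the former positions unchanged, by (P1). It brings the latter within $\eta$ of $D$, except on an event whose probability is at most $\ee^{\eta-D}+\varepsilon/4$ by (P2). This is at most $\varepsilon/2$ for large $D$.
\end{proof}

\begin{lemma}[prescribed overshoot]\label{lem:launch}
Fix a menu $i$ and numbers $0<\varepsilon<z<\log(R^+/C^+)$. There is $B>0$ such that, for every $\lambda\le-\overline w-1$, some one-sided block supported in $[\lambda-B,0]$ takes every start within $1$ of $\lambda$ to within $\varepsilon$ of $z$, with probability at least $1-\varepsilon$ under menu $i$.
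\end{lemma}
\begin{proof}
The inequality $\ee^ud_\F(c_i+u)>\ee^zd_\T(c_i+u)$ holds on a subset of $(-w_i,0)$ of positive measure. Let $u^*$ be a Lebesgue point of both functions in this subset. For small $\gamma>0$, the averages $\bar d_v$ of $d_v$ over $[c_i+u^*,c_i+u^*+\gamma]$ satisfy $\ee^{u^*}\bar d_\F>\ee^z\bar d_\T$. By continuity, some $\mu\in(0,1)$ solves
\[
u^*+\log\frac{1-\mu+\mu\bar d_\F}{1-\mu+\mu\bar d_\T}=z.
\]
Let $G^*$ have mass $\mu$ uniform on $[-\gamma,0]$ and the rest at $-\infty$. By (P3), there is $\eta>0$ such that, from within $\eta$ of $u^*$, a dislike by an agent from $G^*$ leads to within $\varepsilon$ of $z$.

A round consists of Lemma~\ref{lem:transport}(a) on $[\lambda-B,u^*]$, with tolerance $\eta$ and error $\varepsilon'$, followed by one agent from $G^*$. Run $\ell$ rounds. Suppose a transport succeeds. If the next agent dislikes, the position is within $\varepsilon$ of $z$, hence positive, and never moves again. If she likes, the position is at most $u^*+\eta$. The next transport then either applies, or leaves the position in $[u^*,u^*+\eta]$, which also counts as success.

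By (P2), the first failed transport occurs in a given round with probability at most $\ee^{1-B}+\varepsilon'$. All $\ell$ agents from $G^*$ like with probability at most $\mu^\ell$. Choose $\ell$, then $B$ and $\varepsilon'$, so that $\mu^\ell+\ell(\ee^{1-B}+\varepsilon')\le\varepsilon$. These choices do not depend on $\lambda$.
\end{proof}

\begin{lemma}[from profiles to communities]\label{lem:real}
Let finitely many one-sided profiles supported in $(-\infty,0]$ arrive in a fixed order or i.i.d. Let $S_i\subset\mathbb R$ be compact and $O_i\subset(0,\infty)$ open. Suppose $\PP[U_N\in O_i]\ge1-\varepsilon$ for every menu $i$ and every start in $S_i$. Then, for all large $h$, there is an audience with one community per profile and the same arrival rule such that $\PP[U_\infty\in O_i]\ge1-3\varepsilon$ for the same menus and starts.
\end{lemma}
\begin{proof}
Take $h$ so large that all supports lie in $[-h,0]$. Spread each atom at $-\infty$ uniformly over $[-h,1-h]$. This changes nothing until the position falls below $1-h$. From a start $u$, that event has probability at most $\ee^{1-h-u}\le\varepsilon$ for large $h$.

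Next, mix each law with weight $\delta$ of the uniform law on $[-h,0]$. Along a history of length $N$ that has positive probability and ends in $O_i$, every action has positive probability under both veracities. Its probability and final position are thus continuous in $(u,\delta)$. Hence $\PP[U_N\in O_i]$ is lower semicontinuous. It exceeds $1-3\varepsilon$ on the compact set $S_i\times\{0\}$, so it does for all small $\delta>0$. The densities are now positive. Positions in $O_i$ are absorbing, so a finite arrival order may be continued arbitrarily.
\end{proof}

We now prove the theorem. Set aside the menus with $R^+=C^+$. For the others, we may perturb the targets so that $z_i:=\log Z_i-c_i$ lies strictly between $0$ and $\log(R^+/C^+)$. Let $2\varepsilon<\min_iz_i$. It suffices to obtain an error $O(\varepsilon)$. If no menu remains, take any audience and $X_0=-1$, and go to Step~5.

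\subsubsection*{Step 1: Constants}
Let $B$ serve in Lemma~\ref{lem:launch} for all remaining menus and their $z_i$. List the gates of Lemma~\ref{lem:gate} for all pairs of these menus, repeating each equally often, and let $J$ be the length of the list. Let $\rho_i$ be the product law on words $\omega\in\{1,2\}^J$ under which each digit is $2$ with the probability $\nu_i$ of its gate.

Any two menus differ in the probability of some gate. By the law of large numbers, with enough repetitions there is a map $\iota$ from words to menus such that $\rho_i[\iota(\omega)=i]\ge1-\varepsilon$ for all $i$. If only one menu remains, take $J=0$. Fix $\eta\le1$ and $D\ge B+\overline w+3$ so that every gate works with error $\varepsilon/(J2^J)$ at all scales from $D$ on.

\subsubsection*{Step 2: Recording the Word}
Start at $X_0=0$. By Lemma~\ref{lem:transport}(a), one block brings each position $-c_i$ within $\eta$ of $0$ with probability at least $1-\varepsilon$. Put $D_j:=10^{J-j}D$. Give a word $\omega$ of length $j$ the \emph{level} $\lambda(\omega):=\sum_{k\le j}\omega_kD_k$. In stage $j=1,\ldots,J$, run one copy of gate $j$ at scale $D_j$ for each word $\omega$ of length $j-1$, with its thresholds translated by $\lambda(\omega)$.

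By (P1), the copy for $\omega$ moves only positions within $2D_j$ of $\lambda(\omega)$. Any other word $\omega'$ of that length has $|\lambda(\omega')-\lambda(\omega)|\ge10D_j$. So this copy does not move positions within $\eta$ of $\lambda(\omega')$, $\lambda(\omega')+D_j$ or $\lambda(\omega')+2D_j$. Multiplying the bounds of Lemma~\ref{lem:gate}, and given success of the first block, the position ends within $\eta$ of the level of $\omega\in\{1,2\}^J$ with probability at least $\rho_i(\omega)-\varepsilon2^{-J}$. These events are disjoint. Under menu $i$, the position therefore ends within $\eta$ of a level $\lambda(\omega)$ with $\iota(\omega)=i$ with probability at least $1-3\varepsilon$.

\subsubsection*{Step 3: Translation}
Only finitely many positions can occur in Step~2. Subtract one large constant from $X_0$ and from all thresholds and levels, so that these positions, the supports and the levels lie below $-\overline w-1$. At each such position, an agent with $\tau\in[-1,0]$ likes without checking. Spreading every atom at $+\infty$ over $[-1,0]$ thus changes nothing, and makes the block one-sided.

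\subsubsection*{Step 4: Reaching the Targets}
Go through the words of length $J$ in decreasing order of level. For each $\omega$, run the block of Lemma~\ref{lem:launch} for menu $\iota(\omega)$, target $z_{\iota(\omega)}$ and $\lambda=\lambda(\omega)$. Distinct levels are at least $D$ apart, so by (P1) this block moves no position within $\eta$ of a lower level. It moves no positive position either. Under menu $i$, the final position is hence within $\varepsilon$ of $z_i$ with probability at least $1-4\varepsilon$. For all large $h$, Lemma~\ref{lem:real} gives a scheduled audience with
\begin{equation}\label{eq:target}
\PP\big[|X_\infty-\log Z_i|<2\varepsilon\big]\ge1-12\varepsilon.
\end{equation}

\subsubsection*{Step 5: The Environment}
For a menu set aside, Lemma~\ref{lem:limit} gives $X_\infty=\log Z_i$ or $X_\infty\le-h$. The latter has probability at most $\ee^{-h-X_0}$, so \eqref{eq:target} holds for these menus too when $h$ is large. The value of $h$ determines $p$. Take $q=\frac12$, and choose $r$ so that $\log(\alpha_1/\beta_1)=X_0$. By \eqref{eq:err},
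\[
\frac{\Err_1}{\alpha_1}=\frac1{Z_i}+O(\varepsilon),\qquad\frac{\Err_0}{\alpha_1}\le\frac{\beta_0}{\alpha_1}=\ee^{-h-X_0}.
\]
This proves the case $+$, with $\kappa=\alpha_1$.

For the sign $-$, exchange the two veracities and the two actions, and negate $X_t$ and $\tau$. The dynamics for $m=0$ become those just studied, with $C^-,R^-$ in place of $C^+,R^+$. We obtain $p$, an audience and a value $X_0$ for which $\Err_0/\beta_0=1/Z_i+O(\varepsilon)$. Let $q\to0$, adjusting $r$ to keep $\log(\alpha_0/\beta_0)=X_0$. Then
\[
\Err_1/\beta_0\le\alpha_1/\beta_0=\ee^{X_0}q/(1-q)\to0,
\]
so $\kappa=\beta_0$ works for small $q$. \qed

\subsection*{C. Proof of Theorem~\ref{thm:stationary}}

We keep the notation of Appendix~B. By a diagonal argument, we may assume $0<z_i<\log(R^+/C^+)$. If a fraction $\mu$ of a profile checks with method $i$ and the rest dislikes, a dislike raises the position by
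\[
f_i(\mu):=\log\frac{1-\mu e_2}{1-\mu(1-e_1)}.
\]
A like lowers it by $\log\frac{1-e_1}{e_2}$, and does not occur if $e_2=0$. By \eqref{eq:single}, there is $\mu_i\in(0,1)$ with $f_i(\mu_i)=z_i$. Fix $0<2\varepsilon<\min_iz_i$, and $\ell$ with $\mu_i^\ell\le\varepsilon$ for all $i$. Consider starts in $S:=[-1/\varepsilon,-\varepsilon]$.

\subsubsection*{The Profiles}
The values $f_i'(0)=1-e_1-e_2>0$ and $f_i''(0)=(1-e_1)^2-e_2^2$ determine the error pair. So the numbers $x_i:=f_i(\mu_0)$ are distinct for all small $\mu_0>0$. Choose $\mu_0\le\varepsilon/\ell$ so small that, in addition, $3\max_ix_i$ is less than $\varepsilon$, every $w_i$, and every drop after a like. Relabel the menus so that $0=:x_0<x_1<\cdots<x_n$. Put $s':=-2x_n$ and $\eta:=\frac15\min_k(x_k-x_{k-1})$.

Let $G_{-1}$ and $N$ come from Lemma~\ref{lem:transport}(a) on $[s,s']$, with tolerance $\eta$ and error $\varepsilon'$, where $\ell(\ee^{s+1/\varepsilon}+\varepsilon')\le\varepsilon$. For $k=0,\ldots,n$, let $G_k$ have mass $\mu_k$ uniform on $s'+x_k+[2\eta,3\eta]$ and the rest at $-\infty$. All supports are negative. At a position within $\eta$ of $s'+x_k$, every finite threshold of $G_k$ checks. If $k\ge1$, profiles of lower index do not move such a position. Let the profiles arrive i.i.d., $G_k$ with probability proportional to $\zeta^{k+1}$.

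\subsubsection*{The Rounds}
Fix menu $i$. A round lasts until the first arrival of index at least $0$, and then until the next arrival of index at least $i$. Call it \emph{regular} if
\begin{itemize}
\item the first of these two agents has index $0$, comes after at least $N$ agents of the round, finds the position within $\eta$ of $s'$, and dislikes; and
\item the second has index $i$.
\end{itemize}
Arrivals are independent of past actions. A round starting at $u\le s'$ is therefore irregular with probability at most $\ee^{s-u}+\varepsilon'+\mu_0+o(1)$ as $\zeta\to0$, where the last term does not depend on $u$.

In a regular round, the second agent finds the position within $\eta$ of $s'+x_i$. If she dislikes, it moves to within $3x_n<\varepsilon$ of $z_i$ and stays there. She likes with probability at most $\mu_i$, and the position then falls below $s'$. By (P2), $\EE\,\ee^{-U}\le\ee^{1/\varepsilon}$ at the start of every round. Hence $\ell$ rounds fail to bring the position within $\varepsilon$ of $z_i$ with probability at most
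\[
\mu_i^\ell+\ell\big(\ee^{s+1/\varepsilon}+\varepsilon'+\mu_0+o(1)\big)\le4\varepsilon
\]
for small $\zeta$. The total length of the rounds is a.s.\ finite and depends only on the arrivals. So success has occurred by some fixed time with probability at least $1-5\varepsilon$, for all menus and all starts in $S$. Lemma~\ref{lem:real} gives $h\ge1/\varepsilon$ and a stationary audience with
\[
\PP\big[|U_\infty-z_i|<2\varepsilon\big]\ge1-15\varepsilon.
\]

\subsubsection*{The Limit}
Let $\varepsilon\to0$, so that $p\to1$ and $\Err_0\le r(1-p)\to0$. If $(1-r)q<rC^+$, then $U_0=\log\frac{(1-r)q}{rpC^+}$ eventually lies in $S$, and \eqref{eq:err} gives $\Err_1\to(1-r)q/Z_i$. Otherwise $U_0>0$, a dislike cascade starts at once, and $\Err_1=rp\to r$. The choice $q=r=\frac12$ gives Theorem~\ref{thm:attain} for the sign $+$. The sign $-$ follows by the reflection in Step~5, with $X_0=0$. \qed

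\end{document}
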